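# Who Gets to Choose: When Requirements Can Be Revised in Decentralized Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When decentralized supervisors cannot achieve a requirement, one looks for an achievable replacement between two prefix-closed regular bounds. The decidability of this problem is determined for every architecture consisting of total fusion rules on finite decision sets and a partial order that says who observes at least as much as whom. Each rule singles out certain supervisors, its *choosers*. If the choosers are linearly ordered, the problem is decidable and finite-state knowledge-based supervisors suffice. Otherwise it is undecidable. When no inclusions among observations are assumed, only conjunctive rules give a decidable problem. For every other rule there is then also a plant and a requirement for which no finite-state supervisors achieve an inclusion-minimal change.

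**Keywords:** Discrete-Event Systems · Supervisory Control · Epistemic Logic · Decidability

## 1 Introduction

A networked system is often controlled by several agents, each of which sees only part of what happens. A requirement written for the whole system may then ask for more than the agents can jointly deliver, and the designer has to revise it. This paper asks when that revision can be automated for discrete-event systems (DES).

Local decisions are combined by a *fusion rule*. Rudie and Wonham [1] treated the conjunctive rule. They showed how to decide whether a given language is achievable and, for prefix-closed bounds, whether some language within a tolerance is achievable. Later architectures achieve more languages. They include the disjunctive and mixed architectures [2], conditional decisions [3], and multi-level inference [4]. Each comes with a test for exact achievability. Achievable sublanguages and superlanguages have also been constructed [5, 6], but these constructions do not decide whether a tolerance can be met.

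Ritsuka and Rudie [7] expressed the conditional architecture in epistemic logic, so that each clause of the solvability condition names the decision to be issued. They proposed using this correspondence to revise a requirement that fails the condition, and illustrated the proposal by changing the legality of individual states. We determine how far such a method can go.

Undecidability is known in neighbouring settings. It arises with nonblocking or liveness requirements, and with unrestricted fusion [8, 9, 10]. Yin [11] proved it for exact achievability under the exclusive-or rule, and attributed the earlier positive results to monotonicity. Morvan [12] classified the finite targets for which homomorphism problems on automatic structures are decidable. In distributed synthesis, incomparably informed processes cause undecidability [13, 14, 15], while Arnold and Walukiewicz [16] recover decidability when all controllers but one have specifications of a simple form. These results do not settle revision between prefix-closed bounds. There the conjunctive rule is decidable despite incomparable observations and, as we shall see, the monotone disjunctive rule is not.

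We classify all architectures given by total fusion rules on finite decision sets and inclusions among the observable alphabets. Once the redundant decisions of a rule are removed, some supervisors may still have more than one way to take part in enabling an event. We call them *choosers*. Revision is decidable exactly when the choosers are linearly ordered by their observations (Theorem 5). In that case the control policy is short: follow a plan made by the choosers, but veto an event if you can and you know that it is not required.

We then give two stronger negative results for the setting of [7], which has two or more supervisors with unrestricted observations. No algorithm separates the instances solvable by finite-state conditional supervisors from those unsolvable under every fusion rule (Theorem 15). Moreover, on one small plant, every revision achieved by finite-state conditional supervisors can be strictly improved (Theorem 16).

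## 2 Preliminaries

We first fix the model, the one epistemic formula that we need, and the problem.

### 2.1 Discrete-Event Systems

A *plant* is a deterministic finite automaton $G$ over an event set $\Sigma$, with a partial transition function. It generates the prefix-closed language $L(G)$. Requirements are given by automata of the same kind. The events in $\Sigma_c\subseteq\Sigma$ are *controllable*.

### 2.2 Decentralized Supervisory Control with Partial Observations

Let $N=\{1,\dots,n\}$ be the set of supervisors. Supervisor $i$ has a finite set $D_i$ of decisions, and $D=D_1\times\dots\times D_n$. A *fusion rule* is a non-constant function $f:D\to\{\textbf{enable},\textbf{disable}\}$. A vector $d\in D$ is *enabling* or *disabling* according to $f(d)$. A supervisor that does not control an event is a coordinate that the event's rule ignores. Rules are total unless we say otherwise.

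**Definition 1.** An *architecture* is a pair $(\preceq,\mathcal F)$, where $\preceq$ is a partial order on $N$ and $\mathcal F$ is a nonempty set of fusion rules on $D$. A plant is *equipped* with the architecture by assigning a rule $f_\sigma\in\mathcal F$ to each $\sigma\in\Sigma_c$, and by choosing observable alphabets with $\Sigma_{i,o}\subseteq\Sigma_{j,o}$ whenever $i\preceq j$.

Taking $\preceq$ to be equality leaves the observations unrestricted.

Let $P_i$ be the natural projection onto $\Sigma_{i,o}^*$. A *supervisor* is a function $S_i:\Sigma_{i,o}^*\times\Sigma_c\to D_i$. It is *finite-state* if a finite Moore machine computes it. Write $S(s,\sigma)=(S_i(P_is,\sigma))_{i\in N}$.

The closed loop $L(S/G)$ contains the empty string. It contains $s\sigma\in L(G)$ exactly when it contains $s$ and either $\sigma\notin\Sigma_c$ or $f_\sigma(S(s,\sigma))=\textbf{enable}$. Languages of this form are *achievable*.

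### 2.3 Epistemic Logic

Our possible worlds are strings. For an automaton $A$, the proposition $\sigma_A$ holds at $t$ when $t\sigma\in L(A)$. Thus
$$
s\models K_i\neg\sigma_A
\quad\text{iff}\quad
\text{there is no } t \text{ with } P_it=P_is \text{ and } t\sigma\in L(A).
$$
We read this as "supervisor $i$ knows that $\sigma$ is not required". The subset automaton for $P_i(L(A))$ evaluates the formula.

### 2.4 Revising a Requirement

A designer who must give up an exact requirement still has behaviour that must be kept and behaviour that must be excluded. This leads to the problem with tolerance of [1], posed for an arbitrary architecture.

**Problem 2 (Revision).** Fix an architecture. Given a plant $G$ equipped with it, and automata $A$ and $E$ with $L(A)\subseteq L(E)\subseteq L(G)$, decide whether there are supervisors such that
$$L(A)\subseteq L(S/G)\subseteq L(E).$$

The alphabets are part of the input. There is no marking, nonblocking or liveness condition.

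## 3 Classifying the Architectures

Section 3.1 defines choosers and states the classification. Sections 3.2 and 3.3 prove its positive half. Sections 3.4 to 3.6 prove its negative half.

### 3.1 Removing Redundant Decisions

A rule may offer choices that are of no use, such as two names for the same decision. We remove them by adapting the notion of the core of a graph [17]. Morphisms were previously used to compare fusion rules in [18].

For any $n$-tuple $x$, let $x[i]=(x_j)_{j\preceq i}$ be its *view* at $i$. A map $h$ between sets of $n$-tuples is *local* if $h(x)_i$ depends only on $x[i]$, for every $i$. Then $h(x)[i]$ also depends only on $x[i]$, so local maps compose.

A *recoding* of $f$ is a local map $g:D\to D$ with $f\circ g=f$. Choose a recoding whose image has the fewest elements. Some power $r$ of it is idempotent. We call $B=r(D)$ a *core* of $f$. The map $r$ fixes $B$ pointwise.

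An *automorphism* is a local bijection $B\to B$ that preserves $f$. Its inverse is one of its powers, and is therefore also an automorphism.

**Lemma 3.** If $g:B\to D$ is local and preserves $f$, then $r\circ g$ is an automorphism.

*Proof.* The recoding $r\circ g\circ r$ has image $r(g(B))\subseteq B$. By minimality, this image is $B$. ∎

**Definition 4.** Supervisor $c$ is a *chooser* of $f$ if there are enabling vectors $e,e'\in B$ such that $e_j=e'_j$ for all $j\prec c$, and $e_c\ne e'_c$. The choosers of an architecture are the choosers of its rules.

The definition does not depend on the core. If $B'=r'(D)$ is another core, Lemma 3 shows that $r':B\to B'$ is a bijection with a local inverse. It therefore preserves both equality and inequality of views. The choosers can be computed from the tables of the rules by enumerating recodings.

We can now state the main result.

**Theorem 5.** Fix an architecture, and let $C$ be its set of choosers.

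1. If $C$ is linearly ordered by $\preceq$, Problem 2 is decidable in $(|C|+1)$-fold exponential time. Every solvable instance has a finite-state solution, which can be computed.
2. Otherwise Problem 2 is $\Pi^0_1$-complete, and the existence of a finite-state solution is also undecidable. Both statements hold with at most four controllable events.

Before the proof, we illustrate how the criterion combines the rules with the observations.

**Example 6.** Let $1\prec2$ and $1\prec3$, with 2 and 3 incomparable. Supervisors 2 and 3 vote 0 (disable) or 1 (enable). Supervisor 1 names the one whose vote counts.

Resetting the ignored vote to 1 is a recoding with four image vectors. No recoding has fewer. The named supervisor must be able to change the outcome alone, so the name must be preserved, and both outcomes must occur under each name. The enabling core vectors are $(2,1,1)$ and $(3,1,1)$, so supervisor 1 is the only chooser. Revision is decidable, although the rule is not conjunctive and the voters are incomparable.

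Now place two incomparable supervisors below both voters. Take two rules of the preceding kind, one for each of these supervisors. Either rule alone gives a decidable problem. Together they give an undecidable one.

### 3.2 Coupling Vetoes with Knowledge

In this subsection and the next, the choosers are $c_1\prec\dots\prec c_k$, where $k\geq0$.

A *plan* assigns to every $s\in\Sigma^*$ and $\sigma\in\Sigma_c$ an enabling vector $\rho(s,\sigma)$ in the core of $f_\sigma$. We require that, for each chooser $c$, the coordinate $\rho(s,\sigma)_c$ depends only on $P_cs$ and $\sigma$.

A minimal coordinate at which two enabling core vectors differ is a chooser. Hence the view at $i$ of such a vector is determined by its coordinates at the choosers $c\preceq i$. In particular, every supervisor $i$ can determine $\rho(s,\sigma)[i]$ from $P_is$.

Supervisor $i$ *has a veto* at an enabling core vector $e$ if there is $v\in D_i$ such that every $d\in D$ with
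$$d_i=v\qquad\text{and}\qquad d_j=e_j\ \text{ for all } j\prec i$$
is disabling. Fix such a value $\mathrm{veto}_i(e)$, depending only on the rule and on $(e_j)_{j\prec i}$.

A plan determines the knowledge-based control policy
$$
S^\rho_i(P_is,\sigma)=
\begin{cases}
\mathrm{veto}_i(\rho(s,\sigma)) & \text{if $i$ has a veto at $\rho(s,\sigma)$ and } s\models K_i\neg\sigma_A,\\
\rho(s,\sigma)_i & \text{otherwise.}
\end{cases}
$$
If nobody uses the first line, the vector issued is $\rho(s,\sigma)$, which is enabling. Otherwise, take a minimal supervisor that uses the first line. Those below it follow the plan, so its veto takes effect. Therefore
$$
S^\rho \text{ disables } \sigma \text{ after } s
\quad\text{iff}\quad
s\models\bigvee_{i\text{ has a veto at }\rho(s,\sigma)}K_i\neg\sigma_A. \tag{1}
$$
In particular, $L(A)\subseteq L(S^\rho/G)$. The next lemma shows that no other policies need be considered.

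**Lemma 7.** If $L(A)\subseteq L(S/G)$, there is a plan $\rho$ with $L(S^\rho/G)\subseteq L(S/G)$.

*Proof.* Fix $\sigma\in\Sigma_c$, and let $B$ and $r$ belong to $f_\sigma$. Put $h(s)=r(S(s,\sigma))$. The view $h(s)[i]$ depends only on $P_is$. Say that $i$ is *live at* $s$ if $h(s)[i]=e[i]$ for some enabling $e\in B$. If $i$ is live, so is every $j\preceq i$.

We first construct the plan. Enumerate the enabling vectors of $B$, and let $e^0(s)$ be the first. For $l=1,\dots,k$, proceed as follows.

- If $c_l$ is live at $s$, let $e^l(s)$ be the first enabling vector whose view at $c_l$ is $h(s)[c_l]$.
- Otherwise, let $e^l(s)=e^{l-1}(s)$.

Then $e^l(s)$ depends only on $P_{c_l}s$. For $l\ge2$, it has the same view at $c_{l-1}$ as $e^{l-1}(s)$. Thus $\rho(s,\sigma)=e^k(s)$ satisfies $\rho(s,\sigma)[c_l]=e^l(s)[c_l]$ for all $l\geq 1$, and defines a plan.

We claim that $\rho(s,\sigma)[i]=h(s)[i]$ whenever $i$ is live at $s$. We use induction along $\preceq$. For a chooser, the claim holds by construction. For any other $i$, let $e$ witness that $i$ is live. By induction, $e$ and $\rho(s,\sigma)$ agree strictly below $i$. Since $i$ is not a chooser, they also agree at $i$.

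Now suppose that $S$ disables $\sigma$ after $s$. Then $h(s)\ne\rho(s,\sigma)$, so some supervisor is not live. Let $i$ be a minimal one. By the claim, $h(s)$ and $\rho(s,\sigma)$ agree strictly below $i$.

Supervisor $i$ has a veto, namely $h(s)_i$. Indeed, suppose an enabling $d\in D$ had $d[i]=h(s)[i]$. Then $r(d)$ would be an enabling core vector with $r(d)[i]=r(h(s))[i]=h(s)[i]$, and $i$ would be live.

Also, $s\models K_i\neg\sigma_A$. Otherwise there is $t$ with $P_it=P_is$ and $t\sigma\in L(A)$. Then $h(t)$ is enabling and $h(t)[i]=h(s)[i]$, so again $i$ would be live.

By (1), $S^\rho$ disables $\sigma$ after $s$. The inclusion of closed loops follows by induction on length. ∎

### 3.3 Computing a Plan

What remains is a safety problem for the choosers, whose observations are nested. Hierarchical problems of this kind are classical [13, 14]. We give a proof for natural projections, using the idea of common-information prescriptions [19].

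Let $\Sigma_1\subseteq\dots\subseteq\Sigma_k\subseteq\Sigma$, and let $O=O_1\times\dots\times O_k$ be a finite set of outputs. A *monitor* is a finite automaton over $O\times\Sigma$, with state set $Q$ and a set of *forbidden* pairs in $Q\times O$.

Given maps $\mu_l:\Sigma_l^*\to O_l$, let $\mu(s)$ be the tuple of their values on the projections of $s$. The monitor reads an event $\sigma$ following a prefix $t$ as $(\mu(t),\sigma)$. The maps are *safe* if no string $s$ leads to a state $q$ for which $(q,\mu(s))$ is forbidden.

**Lemma 8.** For fixed $k$, the existence of safe maps is decidable in $k$-fold exponential time (polynomial time if $k=0$). If safe maps exist, finite-state ones can be computed.

*Proof.* For $k=0$ this is a reachability problem. Let $k\ge1$.

We first hide the events outside $\Sigma_k$, which do not change the output. For $Y\subseteq Q$, let $\mathrm{cl}(Y,o)$ be the set of states reachable from $Y$ by letters $(o,\sigma)$ with $\sigma\notin\Sigma_k$. Form a deterministic monitor over $O\times\Sigma_k$ whose states are the sets $Y$, starting from the singleton of the initial state. The $(o,\sigma)$-successor of $Y$ is the set of $(o,\sigma)$-successors of $\mathrm{cl}(Y,o)$. The pair $(Y,o)$ is forbidden if $(q,o)$ is forbidden for some $q\in\mathrm{cl}(Y,o)$. The two monitors have the same safe maps.

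If $k=1$, we now have a finite safety game with perfect information. It is solvable in polynomial time, with a strategy that depends only on the state.

Let $k\ge2$, and suppose that $\mu$ is safe. Associate with each $w\in\Sigma_k^*$ the pair $(Y,u)$ consisting of the state it reaches and its projection onto $\Sigma_{k-1}^*$. For each pair that occurs, choose a representative $w$ and set $\nu(Y,u)=\mu_k(w)$. Define $\nu$ arbitrarily elsewhere.

Replacing $\mu_k$ by $\nu$ preserves safety. At a pair with representative $w$, the output is $\mu(w)$, which is not forbidden there. An event $\sigma$ then leads to the pair originally associated with $w\sigma$, which again has a representative.

We may therefore drop the $k$-th map, and let the $(k-1)$-st output the table $\nu(\cdot,u)$ along with its own value. The monitor applies the table to its current state. This gives an equivalent problem with $k-1$ maps. A finite-state solution of it yields a finite-state $\mu_k$, which simulates the lower machines and the deterministic monitor.

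After the $j$-th subset construction, the numbers of states and outputs are both at most $j$-fold exponential. The time bound follows. ∎

*Proof of Theorem 5(1).* Take $\Sigma_l=\Sigma_{c_l,o}$ and $O_l=D_{c_l}^{\Sigma_c}$. Call an output *admissible* if, for each $\sigma\in\Sigma_c$, it lists the chooser coordinates of an enabling vector in the core of $f_\sigma$. That vector is unique. Plans thus correspond to maps $\mu$ whose outputs are always admissible.

The monitor runs $G$, the automaton $E$ completed with a sink, and the $n$ subset automata that evaluate the formulae $K_i\neg\sigma_A$. It enters an absorbing idle state when it reads an event that is impossible in $G$ or disabled according to (1). A pair is forbidden if its output is inadmissible, or if its state is not idle and $E$ is in the sink.

Safe maps are exactly the plans with $L(S^\rho/G)\subseteq L(E)$. By Lemma 7, such a plan exists if and only if the instance is solvable. The monitor has exponential size, so Lemma 8 gives the time bound. Supervisor $i$ implements $S_i^\rho$ with its own subset automaton and the machines of the choosers $c\preceq i$. ∎

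### 3.4 Encoding Constraints

For the negative half, it is convenient to describe plants through constraints.

A *point* is an $n$-tuple of words of the same positive length, called its *labels*. A *constraint system* has finitely many events, each with a rule from $\mathcal F$. It imposes constraints of two kinds:

- event $\sigma$ is *required* at point $x$;
- a nonempty set $\Gamma$ of events is a *clause* at point $x$.

A *solution* consists of a local map $h_\sigma$ from points to $D$ for each event $\sigma$. The vector $h_\sigma(x)$ must be enabling if $\sigma$ is required at $x$. For each clause $\Gamma$ at $x$, the vector $h_\sigma(x)$ must be disabling for some $\sigma\in\Gamma$.

The system is *regular* if, for each $\sigma$ and each $\Gamma$, the corresponding set of points is accepted by a finite automaton that reads the labels in parallel.

**Lemma 9.** From a regular constraint system one can compute an instance of Problem 2, with the system's events as its controllable events, that is solvable exactly when the system is. If the system has a solution in which each $h_\sigma(x)_i$ is computed from $x_i$ by a finite automaton, the instance has a finite-state solution.

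*Proof.* For every position $j$ and letter $a$, introduce an uncontrollable event $(j,a)$, observed by the supervisors $i\succeq j$. Let $w(x)$ list the first letters of $x_1,\dots,x_n$ in this form, then their second letters, and so on. Then $P_iw(x)=P_iw(y)$ if and only if $x[i]=y[i]$.

Make the controllable events unobservable. Let $L(A)$ consist of the empty string and the prefixes of the strings $w(x)\sigma$ with $\sigma$ required at $x$. To obtain $L(G)$, add the prefixes of
$$w(x)\,\#_\Gamma\,\sigma_1\cdots\sigma_l \tag{2}$$
for each clause $\Gamma=\{\sigma_1,\dots,\sigma_l\}$ at $x$. Here $\#_\Gamma$ is a new event, unobservable and uncontrollable. Obtain $L(E)$ from $L(G)$ by deleting the complete strings (2).

All three languages are regular and prefix-closed. Under the correspondence $h_\sigma(x)=S(w(x),\sigma)$, the lower bound expresses the required events and the upper bound expresses the clauses. Supervisor $i$ sees the letters of $x_i$, which gives the last statement. ∎

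Let $\mathcal M$ be a deterministic Turing machine started on a blank, one-way infinite tape. It accepts, rejects, or runs forever. We may assume that it makes at least one step, never moves off the left end, and can accept only after an odd number of steps.

Following Bennett [20], we make its steps invertible by keeping a log. A *node* of size $m$ is a two-track word of length $m$. It holds a configuration on $m$ cells and a blank-padded list of at most $m$ instructions. Write $u\to v$ if $v$ results from $u$ by executing one instruction within these cells and appending it to the list. This relation is recognized by a finite automaton reading $u$ and $v$ in parallel. Each node has at most one successor and at most one predecessor.

The *parity* of a node is the parity of the length of its list. A node is

- *initial* if it has the initial configuration and an empty list;
- *final* if it is odd and its configuration is accepting;
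- *genuine* if it is reachable from an initial node.

If $u\to v$, then $u$ is genuine exactly when $v$ is. The machine accepts exactly when some final node is genuine. If the machine halts, the genuine nodes are the blank-padded versions of finitely many words, and so form a regular language.

We write labels as $\langle t\rangle$, $\langle t,u\rangle$ or $\langle t,u,v\rangle$. The tag $t$ comes from a finite set and is repeated along one track, while the nodes occupy further tracks. All labels in a point have the size of the nodes from which the point is built.

Say that an architecture *encodes computations* if from $\mathcal M$ one can compute a regular constraint system, with at most four events, such that:

- if $\mathcal M$ accepts, there is no solution;
- otherwise there is a solution in which $h_\sigma(x)_i$ depends only on $\sigma$, $i$, the tag of $x_i$, and the parity and genuineness of the nodes in $x_i$.

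We establish this property in two cases, according to whether some core has a symmetry.

### 3.5 Exploiting a Symmetry

A symmetry can be propagated along a computation and then contradicted at its end. The argument extends the one that Yin [11] gave for exclusive-or.

**Lemma 10.** If the core $B$ of some $f\in\mathcal F$ has an automorphism other than the identity, the architecture encodes computations.

*Proof.* For an automorphism $\alpha$, let
$$U(\alpha)=\{i:\alpha(d)[i]\ne d[i]\text{ for some }d\in B\}.$$
This set is upward closed, and is empty only for the identity. Choose $\alpha\ne\mathrm{id}$ with $U=U(\alpha)$ minimal under inclusion.

We first show that $U$ has at least two minimal elements. Suppose instead that $U=\{i:i\succeq a\}$. The map $\alpha$ permutes the views at $a$ nontrivially. Choose a representative of each orbit, and for each view $\xi$ choose an exponent $k(\xi)$ such that $\alpha^{k(\xi)}$ takes $\xi$ to its representative. Put $g(d)=\alpha^{k(d[a])}(d)$.

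This map is local, since it fixes the coordinates outside $U$ and every view at a member of $U$ determines $d[a]$. It preserves $f$, so it is an automorphism by Lemma 3. But it identifies two different views at $a$, which is impossible for a map with a local inverse.

Let $a$ and $b$ be distinct minimal elements of $U$. The sets $N_a=(N\setminus U)\cup\{a\}$ and $N_b=(N\setminus U)\cup\{b\}$ are downward closed. We have:

(∗) *Two automorphisms whose coordinates agree throughout $N_a$, or throughout $N_b$, are equal.*

Indeed, for such $\gamma$ and $\gamma'$, the set $U(\gamma^{-1}\gamma')$ is a proper subset of $U$.

An *edge* is a triple $\varepsilon=(u,v,\beta)$, where $u$ is an even node and $v$ is an odd node of the same size. There are two kinds:

- an *ordinary* edge has $\beta=\mathrm{id}$, and $u\to v$ or $v\to u$;
- a *twisted* edge has $\beta=\alpha$, with $u$ initial and $v$ final.

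For each edge, define a local map from $B$ to points by
$$
\varphi_\varepsilon(d)_i=
\begin{cases}
\langle d[i]\rangle & i\notin U,\\
\langle d[a],u\rangle & i=a,\\
\langle \beta(d)[b],v\rangle & i=b,\\
\langle (d[i],\beta),u,v\rangle & \text{otherwise.}
\end{cases}
$$
Use one event $\sigma$, with rule $f$. Require it at $\varphi_\varepsilon(d)$ if $d$ is enabling, and put the clause $\{\sigma\}$ there otherwise. This system is regular.

Suppose it has a solution $h$. By Lemma 3, each $\gamma_\varepsilon=r\circ h\circ\varphi_\varepsilon$ is an automorphism. Edges with the same $u$ give the same labels on $N_a$, so by (∗) they have the same $\gamma_\varepsilon$. For edges with the same $v$, the points $\varphi_\varepsilon(\beta^{-1}(d))$ have the same labels on $N_b$, so these edges have the same $\gamma_\varepsilon\beta^{-1}$.

If $\mathcal M$ accepts, a path of ordinary edges joins an initial node to a final node. All its edges carry the same automorphism $\gamma$. The twisted edge $\varepsilon$ between its ends then satisfies both $\gamma_\varepsilon=\gamma$ and $\gamma_\varepsilon\alpha^{-1}=\gamma$. This contradicts $\alpha\ne\mathrm{id}$.

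If $\mathcal M$ does not accept, let $\gamma_\varepsilon=\mathrm{id}$ when $u$ is genuine, and $\gamma_\varepsilon=\alpha^{-1}$ otherwise. No final node is genuine. Hence, for edges of both kinds, $\gamma_\varepsilon\beta^{-1}$ is the identity when $v$ is genuine and is $\alpha^{-1}$ otherwise.

Set $h(\varphi_\varepsilon(d))=\gamma_\varepsilon(d)$. Outside $U$, its $i$-th coordinate is $d_i$. At $b$, the coordinate is determined by $\beta(d)[b]$ and the genuineness of $v$. Elsewhere it is determined by $d[i]$ and the genuineness of $u$. So $h$ is well defined and extends to a solution of the required form. ∎

### 3.6 Connecting Two Choosers

A core is *rigid* if its only automorphism is the identity. Informally, a chooser of a rigid core yields a switch: a finite system in which the event can be disabled at either of two terminals, but not at both. The terminals may look the same to the chooser and to those below it. By alternating the switches of two incomparable choosers, we can carry a forced decision along a computation.

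**Lemma 11.** Let $c$ be a chooser of a rule with rigid core $B$. There are a finite set $X$ of $n$-tuples, subsets $R,T\subseteq X$, terminals $x^0,x^1\in X$, and local maps $h^0,h^1:X\to D$ with the following properties. Call a local map *correct* if it is enabling on $R$ and disabling on $T$.

1. For $x,y\in X$, if $x_i=y_i$ then $x[i]=y[i]$.
2. Each $h^j$ is correct and is disabling at $x^j$. No correct map is disabling at both terminals.
3. Let $I=\{i:x^0_i=x^1_i\}$. Every $i\in I$ satisfies $i\preceq c$. If $i\in I\setminus\{c\}$, then $h^0(x^0)_i=h^1(x^0)_i$.

*Proof.* Let $e^0,e^1$ witness that $c$ is a chooser, and put $e^2=e^0$. We glue three copies of $B$ together. For $j\in\{0,1,2\}$ and $d\in B$, define
$$
\iota_j(d)_i=
\begin{cases}
* & \text{if } d[i]=e^j[i], \text{ and either } i\prec c \text{ or } (i=c \text{ and } j\ne2),\\
(j,d[i]) & \text{otherwise.}
\end{cases}
$$
These maps are local. Let $X$ be the union of their images.

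An entry $*$ has only entries $*$ below it, and any other entry determines those below it. This proves (1). Consequently, a local map on $X$ is the same as an assignment of a decision to each entry in each position.

Let $R$ consist of the images of the enabling vectors in all three copies. Let $T_j$ consist of the images under $\iota_j$ of the disabling vectors. The sets $T_0$ and $T_1$ are disjoint, because a common tuple would consist entirely of $*$ and so would come from $e^0$.

Call $V\subseteq T_0\cup T_1$ *feasible* if some local map is enabling on $R$ and disabling on $T_2\cup V$. After composing with $r$, we may take such a map to have values in $B$.

Each of $T_0$ and $T_1$ is feasible. For $T_j$, assign $e^j_i$ to $*$ and to all entries of copy $1-j$ in position $i$. Assign $d_i$ to the entries $(j,d[i])$ and $(2,d[i])$. The resulting map inverts $\iota_j$. It also inverts $\iota_2$, since $e^0$ and $e^1$ agree strictly below $c$. On copy $1-j$ it has the constant enabling value $e^j$.

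The union $T_0\cup T_1$ is not feasible. By Lemma 3 and rigidity, a witness $h$ would satisfy $h\iota_0=h\iota_1=\mathrm{id}$. But $\iota_0(e^0)$ and $\iota_1(e^1)$ have the same view at $c$, whereas $e^0_c\ne e^1_c$.

Take a minimal infeasible set $V$. It contains some $x^0\in T_0$ and some $x^1\in T_1$. Put $T=T_2\cup(V\setminus\{x^0,x^1\})$, and let $h^j$ be a $B$-valued witness for $V\setminus\{x^{1-j}\}$. This gives (2).

Finally, an entry shared by the terminals must be $*$, so its position satisfies $i\preceq c$. If $i\ne c$, this entry also occurs in $\iota_2(e^0)$. Rigidity gives $h^j\iota_2=\mathrm{id}$, so both maps assign it the decision $e^0_i$. This gives (3). ∎

**Lemma 12.** If all cores are rigid and there are incomparable choosers $c$ and $c'$, the architecture encodes computations.

*Proof.* Apply Lemma 11 to $c$, obtaining $X$, terminals $x^0,x^1$ and the set $I$. Apply it to $c'$, obtaining $Y$, terminals $y^0,y^1$ and the corresponding set $J$. Since $c$ and $c'$ are incomparable, neither belongs to $I\cap J$.

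Use events $\sigma_0,\sigma_1$ with the rule of $X$, and events $\tau_0,\tau_1$ with the rule of $Y$. Let $\bot,\mathsf p,\mathsf q$ be new tags. Define a point $p(u)$ for each node $u$, and a point $q(u)$ for each step $u\to v$:
$$
p(u)_i=\begin{cases}\langle\bot\rangle& i\in I\cap J,\\ \langle\mathsf p,u\rangle&\text{otherwise,}\end{cases}
\qquad
q(u)_i=\begin{cases}p(u)_i& i\in I,\\ p(v)_i& i\in J,\\ \langle\mathsf q,u\rangle&\text{otherwise.}\end{cases}
$$
The two prescriptions for $q(u)$ agree on $I\cap J$. The points $p(u)$ and $q(u)$ agree exactly on $I$. The points $q(u)$ and $p(v)$ agree exactly on $J$.

For each step $u\to v$, make a copy of $X$ by renaming its entries in each position $i$. Rename $x^0_i$ to $p(u)_i$, rename $x^1_i$ to $q(u)_i$, and rename any other entry $z$ to $\langle z,u\rangle$. This is well defined and injective in each position. The terminals of the copy are $p(u)$ and $q(u)$. In the same way, make a copy of $Y$ whose terminals $y^0,y^1$ become $q(u),p(v)$.

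Let $\pi$ be the parity of $u$. In the copy of $X$, require $\sigma_\pi$ on $R$ and put the clause $\{\sigma_\pi\}$ on $T$. Do the same with $\tau_\pi$ in the copy of $Y$. Add the clauses

- (C1) $\{\sigma_\pi,\tau_\pi\}$ at $q(u)$;
- (C2) $\{\tau_\pi,\sigma_{1-\pi}\}$ at $p(v)$, if $v$ has a successor;
- (C3) $\{\sigma_\pi\}$ at $p(u)$, if $u$ is initial;
- (C4) $\{\tau_\pi\}$ at $p(v)$, if $v$ is final.

Each constrained set is a finite union of letter-to-letter images of regular sets of pairs $(u,v)$. Hence the system is regular.

Suppose that $\mathcal M$ accepts and that a solution exists. Consider a step $u\to v$ for which $\sigma_\pi$ is disabled at $p(u)$. By Lemma 11(2), it is enabled at $q(u)$. By (C1), $\tau_\pi$ is disabled at $q(u)$, and so $\tau_\pi$ is enabled at $p(v)$. If there is a next step, (C2) now disables $\sigma_{1-\pi}$ at $p(v)$. Clause (C3) starts this argument at an initial node. Following an accepting computation, we reach a contradiction with (C4).

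Suppose that $\mathcal M$ does not accept. On both copies belonging to a step, use the respective maps $h^0$ if its nodes are genuine, and the maps $h^1$ otherwise.

We check that this assigns just one decision to each label, for each event and position. Two different steps of the same parity have no node in common. Every label other than $\langle\bot\rangle$ names a node of its step. So two copies governing the same event can share only $\langle\bot\rangle$, in positions from $I\cap J$. These positions are neither $c$ nor $c'$, and the two maps agree there by Lemma 11(3).

The decision also has the required form. For a given event and position, the tag and the parity of the named node identify the original entry. Genuineness selects the map.

The constraints inside each copy hold because both maps are correct. On a genuine step, $\sigma_\pi$ is disabled at $p(u)$ and $\tau_\pi$ at $q(u)$. This satisfies (C1) and (C3). The next step satisfies (C2), and (C4) does not arise. On any other step, $\sigma_\pi$ is disabled at $q(u)$ and $\tau_\pi$ at $p(v)$. This satisfies (C1), (C2) and (C4), and (C3) does not arise. ∎

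We are now ready to finish the classification.

*Proof of Theorem 5(2).* By Lemma 10 or Lemma 12, the architecture encodes computations. Lemma 9 then gives an instance that is solvable exactly when $\mathcal M$ does not accept. This proves $\Pi^0_1$-hardness.

For membership, the two inclusions of Problem 2 impose one condition per string, and each condition involves finitely many decisions. The decision sets are finite. By compactness, an instance is unsolvable exactly when finitely many of these conditions are already inconsistent. This is recursively enumerable.

If $\mathcal M$ rejects, genuineness is regular, so the instance has a finite-state solution. An algorithm for finite-state solvability would therefore separate the accepting machines from the rejecting ones. These two sets are recursively inseparable. ∎

## 4 Revising Requirements under Conditional Decisions

We return to the setting of [7], in which $\preceq$ is equality. Throughout this section, $n\ge2$.

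A rule is *conjunctive* if its enabling vectors form a product of subsets of the $D_i$. A *crossing at $i$* is a pair of enabling vectors $e,e'$ such that replacing $e_i$ by $e'_i$ in $e$ gives a disabling vector. We call that vector the *mixed vector*. Replacing coordinates one at a time shows that a total rule is conjunctive exactly when it has no crossing. After renumbering, we may place a crossing at supervisor 1.

The disjunctive rule has the crossing $(1,0,0,\dots)$, $(0,1,0,\dots)$. The conditional rule of [7] has the crossing
$$
e=(\textbf{on},\textbf{weak off},\textbf{abstain},\dots),\qquad
e'=(\textbf{weak off},\textbf{on},\textbf{abstain},\dots), \tag{3}
$$
whichever default is used.

That rule is partial. For example, it is undefined when both **on** and **off** are issued. One may complete it to a total rule, or admit only *conflict-free* supervisors, which never issue an undefined vector for a possible event along the closed loop. The next two theorems hold under both readings.

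### 4.1 Changing the Fusion Rule

One might hope to avoid undecidability by allowing more levels of inference, or by choosing the rule to suit the instance. The following theorem excludes both. Its proof adapts the comparison of two streams of configurations used in [13, 14].

**Theorem 15.** From a Turing machine $\mathcal M$ one can compute automata $G,A,E$ and observable alphabets, with a single controllable event, such that:

1. If $\mathcal M$ accepts, there is no solution under any fusion rule, even one with infinite decision sets.
2. Otherwise there is a solution under every rule with a crossing at supervisor 1. It fuses only $e$, $e'$ and the mixed vector. If $\mathcal M$ rejects, this solution is finite-state.

*Proof.* Let $H_1,H_2,\dots$ be the configurations of the run of $\mathcal M$. A *block* is a word over the configuration alphabet, terminated by a separator. Use two copies of this alphabet and separator, called channels. Supervisor 1 observes the first channel, and all other supervisors observe the second. The only controllable event is $\gamma$, which is unobservable.

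An unobservable initial event selects one of two branches.

In the *required branch*, the plant writes any nonempty sequence of blocks on both channels, letter by letter. It writes one further arbitrary block on the second channel, and ends with $\gamma$. The prefixes of these strings form $L(A)$.

In the *test branch*, the plant first writes the block $H_1$ on the second channel. It then performs rounds. In round $j$ it writes an arbitrary non-halting configuration $W_j$ on the first channel, while writing its successor on the second. A finite automaton can do this. The round ends with $\gamma$. If the successor is accepting, this $\gamma$ is illegal and ends the branch. All other strings of the plant belong to $L(E)$.

Suppose that $\mathcal M$ accepts, and follow the test branch with $W_j=H_j$. Before the $j$-th $\gamma$, the channels contain $H_1,\dots,H_j$ and $H_1,\dots,H_{j+1}$. Exactly the same observations precede $\gamma$ in a required string. Supervisors meeting the lower bound must therefore enable each of these events, including the illegal last one.

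Suppose that $\mathcal M$ does not accept. Call a block sequence *true* if it is $H_1,\dots,H_j$ for some $j\ge1$. Supervisor 1 issues $e_1$ if its observation is true, and $e'_1$ otherwise. Every other supervisor $i$ issues $e_i$ if its observation without the last block is true, and $e'_i$ otherwise.

In the required branch, the vector issued for $\gamma$ is $e$ or $e'$, so the lower bound holds.

In the test branch, suppose inductively that $W_1,\dots,W_{j-1}$ agree with the run. In round $j$, the second channel without its last block contains $H_1,\dots,H_j$. The vector issued is therefore $e$ if $W_j=H_j$, and the mixed vector otherwise. Only the true run survives, and it never reaches an illegal $\gamma$.

If $\mathcal M$ rejects, there are finitely many true sequences, so these supervisors are finite-state. ∎

Revision is thus undecidable for every family of fusion rules that can emulate the disjunctive rule. This includes the inference-based architectures of [4], with or without a bound on the level of inference.

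### 4.2 Changing the Requirement as Little as Possible

The examples in [7] have no prescribed bounds. They aim instead to stay close to the original requirement. Call an achievable language $K$ an *optimal revision* of $L(E)$ if no achievable $K'$ satisfies
$$K'\mathbin{\triangle}L(E)\subsetneq K\mathbin{\triangle}L(E),$$
where $\triangle$ denotes symmetric difference. Maximal achievable sublanguages and minimal achievable superlanguages are both optimal revisions.

Consider the plant that generates the prefixes of
$$z_k\,(ab^k)^m\,\gamma_k\,\gamma_{k^+},\qquad k\in\{1,2,3\},\quad m\ge1, \tag{4}$$
where $k^+$ and $k^-$ denote the cyclic successor and predecessor of $k$. Supervisor 1 observes only $a$, and the others observe only $b$. The controllable events are $\gamma_1,\gamma_2,\gamma_3$. The requirement $L(E)$ excludes just the complete strings (4).

**Theorem 16.** Let the three events use a total rule with a crossing at supervisor 1. Then no finite-state supervisors achieve an optimal revision of $L(E)$. The same holds for the conditional rule of [7] with conflict-free supervisors.

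*Proof.* Call $z_k(ab^k)^m$ the *site* $(k,m)$, on branch $k$. At this site supervisor 1 has counted $m$ events, and the others have counted $km$. Every supervisor can distinguish different sites on the same branch.

Take finite-state supervisors. Their decisions are ultimately periodic in these counts. So there is $p\ge1$ such that each supervisor makes the same decisions at all positive multiples of $p$. Call a site $(k,m)$ *deep* if $p$ divides $m$. Each event $\gamma_j$ has the same fused decision $o_j$ at all deep sites.

Two of $o_1,o_2,o_3$ are equal. Hence there is $k$ for which either $o_k=o_{k^+}=\textbf{enable}$ or $o_{k^-}=o_k=\textbf{disable}$. Fix this $k$ and put $m=6p$. We shall correct site $(k,m)$ without introducing an error elsewhere.

When $o_{k^+}=\textbf{enable}$, the following *repair* is available. Change the decisions for $\gamma_{k^+}$ so that $e'$ is issued at site $(k^+,m)$ and $e$ at site $(k^+,km/k^+)$. These sites are distinct and deep, so the closed loop on branch $k^+$ is unchanged. At site $(k,m)$ the mixed vector is now issued, which disables $\gamma_{k^+}$. The only other possible occurrences of $\gamma_{k^+}$ affected are at the deep sites
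$$(k,km/k^+)\quad\text{and}\quad(k,k^+m/k). \tag{5}$$

Suppose that $o_k=o_{k^+}=\textbf{enable}$. The illegal string occurs at every deep site of branch $k$. The repair removes it at $(k,m)$, and cannot add an error at the sites (5). The symmetric difference strictly decreases.

Suppose that $o_{k^-}=o_k=\textbf{disable}$. Change the decisions for $\gamma_k$ so that $e$ is issued at $(k,m)$. The only other possible occurrences affected are at deep sites of branch $k^-$. These are not reached, because $\gamma_{k^-}$ is disabled there. If $o_{k^+}=\textbf{enable}$, apply the repair as well. It has no effect at the sites (5), where $\gamma_k$ remains disabled. The closed loop gains exactly the legal string $z_k(ab^k)^m\gamma_k$, so again the symmetric difference strictly decreases.

For the partial rule, use the crossing (3). The modified supervisors fuse only vectors that were already fused, the three vectors of the crossing, and, in the first case, two further vectors at the sites (5). Each of those two combines part of $e$ or $e'$, including its **on**, with part of an enabling vector. Neither contains **off**, so both are defined. ∎

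Changing the legality of states produces a subautomaton of a finite model of the plant. If the result is controllable and inference-observable, the construction in [7] achieves it with finite-state conflict-free supervisors. By Theorem 16, such a revision is never optimal for the plant (4), however its finite state space is refined.

The preceding results characterize the conjunctive rules.

**Corollary 17.** With unrestricted observations and a single total fusion rule $f$ on finite decision sets, the following are equivalent:

1. $f$ is conjunctive.
2. Problem 2 is decidable.
3. For every plant $G$, every requirement $L(E)\subseteq L(G)$ has an optimal revision achieved by finite-state supervisors.

*Proof.* Let $f$ be conjunctive. Collapsing each factor of its enabling set to one decision is a recoding. By Lemma 3, the core has just one enabling vector. There are thus no choosers, and Theorem 5 gives (2).

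There is also just one plan. Apply Lemma 7 with $A=E$. The finite-state policy of this plan achieves the least achievable superlanguage of $L(E)$, which gives (3).

If $f$ is not conjunctive, it has a crossing. Theorems 15 and 16 then refute (2) and (3). ∎

## 5 Conclusion

We have classified the revision problem for total fusion rules on finite decision sets, under any prescribed inclusions among observations. It is decidable exactly when the choosers form a chain. In that case the coupling of knowledge with action proposed in [7] extends to revision: once the choosers' plan is fixed, each supervisor needs only the formula $K_i\neg\sigma_A$.

With unrestricted observations, conditional decisions fall on the other side of this boundary. Exact achievability remains decidable [3], and an epistemic analysis can still suggest useful changes. However, no algorithm decides whether a change within given bounds exists, and some requirements have no optimal revision achievable with finite memory.

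Three questions remain. We have not proved that the time bound in Theorem 5 is tight. We have not classified all partial rules under the conflict-free reading. Finally, our reductions use an event seen by exactly the supervisors $i\succeq j$, for each $j$, so restrictions on observations other than inclusions may give further decidable cases.

## References

[1] K. Rudie and W. M. Wonham, "Think globally, act locally: Decentralized supervisory control," *IEEE Trans. Autom. Control*, vol. 37, no. 11, 1992.

[2] T.-S. Yoo and S. Lafortune, "A general architecture for decentralized supervisory control of discrete-event systems," *Discrete Event Dyn. Syst.*, vol. 12, no. 3, 2002.

[3] T.-S. Yoo and S. Lafortune, "Decentralized supervisory control with conditional decisions: Supervisor existence," *IEEE Trans. Autom. Control*, vol. 49, no. 11, 2004.

[4] R. Kumar and S. Takai, "Inference-based ambiguity management in decentralized decision-making: Decentralized control of discrete event systems," *IEEE Trans. Autom. Control*, vol. 52, no. 10, 2007.

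[5] S. Takai and R. Kumar, "Synthesis of inference-based decentralized control for discrete event systems," *IEEE Trans. Autom. Control*, vol. 53, no. 2, 2008.

[6] S. Takai and R. Kumar, "Synthesis of over-approximating inference-based decentralized supervisors for discrete event systems," *IEEE Trans. Autom. Control*, vol. 55, no. 8, 2010.

[7] K. Ritsuka and K. Rudie, "Do what you know: Coupling knowledge with action in discrete-event systems," arXiv:2108.02000.

[8] S. Tripakis, "Undecidable problems of decentralized observation and control on regular languages," *Inf. Process. Lett.*, vol. 90, no. 1, 2004.

[9] J. G. Thistle, "Undecidability in decentralized supervision," *Syst. Control Lett.*, vol. 54, no. 5, 2005.

[10] K. Ritsuka and K. Rudie, "Equivalence of decentralized observation, diagnosis, and control problems in discrete-event systems," arXiv:2204.10792.

[11] X. Yin, "Decentralized decision-making for finite-state systems over finite alphabets is undecidable," arXiv:2606.18126.

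[12] R. Morvan, *Homomorphism Problems in Graph Databases and Automatic Structures*, Ph.D. thesis, Université de Bordeaux, 2025, arXiv:2510.07422.

[13] G. L. Peterson and J. H. Reif, "Multiple-person alternation," in *Proc. FOCS*, 1979.

[14] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," in *Proc. FOCS*, 1990.

[15] B. Finkbeiner and S. Schewe, "Uniform distributed synthesis," in *Proc. LICS*, 2005.

[16] A. Arnold and I. Walukiewicz, "Nondeterministic controllers of nondeterministic processes," in *Logic and Automata: History and Perspectives*, Amsterdam University Press, 2008.

[17] P. Hell and J. Nešetřil, "The core of a graph," *Discrete Math.*, vol. 109, 1992.

[18] K. Ritsuka and K. Rudie, "A uniform approach to compare architectures in decentralized discrete-event systems," arXiv:2210.16511.

[19] A. Nayyar, A. Mahajan, and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Autom. Control*, vol. 58, no. 7, 2013.

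[20] C. H. Bennett, "Logical reversibility of computation," *IBM J. Res. Dev.*, vol. 17, no. 6, 1973.
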